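# The best upper bound in terms of the solution mapping for a condition number theorem of convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilt perturbations of Gateaux differentiable convex minimization problems with an interior solution are studied. The space is separable and reflexive, and its norm satisfies Zolezzi's smoothness condition. The distance to ill-conditioning is measured among convex problems with the same solution. An interior condition number is introduced. Its reciprocal is shown to be the least upper bound of that distance which depends only on the solution mapping near the unperturbed problem. It equals the usual condition number if the objective is Fréchet differentiable at the solution, but not in general. Every infinite-dimensional space as above, including $\ell_2$, carries a problem with condition number 1 at infinite distance from ill-conditioning. If the space is not isomorphic to a Hilbert space, every well-conditioned problem of the class shares its local solution mapping with a problem at infinite distance.

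*Key words:* condition number theorems, distance to ill-conditioning, convex optimization, tilt stability.

## 1. Introduction

By the Eckart–Young theorem, the distance from an invertible matrix to the singular ones is the reciprocal of its absolute condition number. Zolezzi extended this relation to quadratic optimization [13], to convex programming [14] and to variational inequalities [15, 16, 17]. For a suitably restricted problem $Q$ of minimizing a Gateaux differentiable convex function, with distance $d(Q)$ from the ill-conditioned convex problems, Theorem 11 of [16] reads

$$\frac1{\operatorname{cond}Q}\le d(Q)\le\frac{(L+M)\,C^*}{\operatorname{cond}Q}.\tag{$*$}$$

Both $\operatorname{cond}Q$ and $C^*$ are read off the solution mapping. The number $L+M$ is not: it contains the Lipschitz constant of the gradient, and may be infinite. We ask how far the right-hand side of $(*)$ can be improved if only the solution mapping may be used.

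The known radius theorems suggest the answer $1/\operatorname{cond}Q$. For metric regularity see Dontchev, Lewis and Rockafellar [3], Ioffe [6], and Gfrerer and Kruger [5], whose formula holds for Lipschitz perturbations in Asplund spaces. For monotone mappings in Hilbert space see [2]. In those results, however, the perturbed problem need not be convex.

Within the convex class the answer is different. We define a number $\operatorname{cond}^\circ Q\le\operatorname{cond}Q$, which measures sensitivity only at solutions interior to the local range of the solution mapping. For the separable spaces covered by [16] we prove that

$$\sup\{d(\tilde Q):\tilde Q\text{ has the same solution mapping as }Q\text{ near }0\}=\frac1{\operatorname{cond}^\circ Q}.$$

It follows that $(L+M)C^*$ can be replaced by 1 whenever it is finite. It also follows that in infinite dimensions no finite bound holds for the whole class, even in $\ell_2$. In $L_p[0,1]$, $2<p<\infty$, the supremum is infinite for every well-conditioned $Q$ of the class.

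Section 2 contains the definitions and two examples. The upper bound is stated in Section 3 and the matching lower bound in Section 4. They are combined in Section 5. All proofs are in Section 6.

## 2. Notations, definitions and assumptions

Throughout, $X\ne\{0\}$ is a real reflexive Banach space, and $K\subset X$ is bounded, closed and convex with $0\in\operatorname{int}K$. We write $P_r$ for the closed ball of $X^*$ with center 0 and radius $r$, and we fix $\Omega=P_\rho$, $\rho>0$.

As in [16, Section 4], $T$ is the set of Gateaux differentiable functions, defined on an open set containing $K$, which are convex and lower semicontinuous on $K$. They are locally Lipschitz on $\operatorname{int}K$. Each $f\in T$ defines the problem $Q$ of minimizing $f-\langle p,\cdot\rangle$ on $K$ for $p\in\Omega$. Equivalently, one seeks $u\in K$ with

$$\langle\nabla f(u)-p,x-u\rangle\ge0\quad\text{for every }x\in K.\tag{1}$$

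The solution set $S(p)$ is nonempty and closed. If $Q_1,Q_2$ correspond to $f_1,f_2$ and $h=\nabla f_1-\nabla f_2$, then

$$\operatorname{dist}(Q_1,Q_2)=\sup_K\|h\|+\operatorname{Lip}(h|_K).\tag{2}$$

With hausd denoting the Pompeiu–Hausdorff distance, put

$$\operatorname{lip}S(p)=\limsup_{p',p''\to p}\frac{\operatorname{hausd}[S(p'),S(p'')]}{\|p'-p''\|},\qquad\operatorname{cond}Q=\operatorname{lip}S(0).$$

The convex problems with finite condition number form the set $WC$, and the remaining ones the set $IC$.

Let $Z_0$ be the set of problems such that

$$\nabla f(0)=0,\qquad\lim_{p\to0}\ \sup_{x\in S(p)}\|x\|=0,\qquad\limsup_{x\to0}\|\nabla f(x)\|<\rho.\tag{3}$$

This is the form in which we use property $Z$ of [16]. Any two members of $Z_0$ have the same gradient at 0, and satisfy conditions (8)–(10) of that paper for every sufficiently small $\delta^*$. We set

$$d(Q)=\operatorname{dist}(Q,IC\cap Z_0).$$

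The upper bound in $(*)$ is proved in [16] by comparing $Q$ with one member of $IC\cap Z_0$, so it applies to this $d(Q)$. The distance to the whole of $IC$ is also estimated in Section 4.

Some results need the following consequence of assumptions (6) and (7) of [16]:

$$\text{for some }\alpha>1,\ \|\cdot\|^{\alpha+1}\text{ has a gradient which is Lipschitz on bounded sets.}\tag{4}$$

It holds in Hilbert spaces and in $L_p$, $2\le p<\infty$.

Let $Q\in WC\cap Z_0$. We call $r\in(0,\rho)$ *admissible* if, on some ball $P_{r'}$ with $r'>r$, the mapping $S$ is single-valued and Lipschitz with values in $\operatorname{int}K$. All small $r$ are admissible (Lemma 10). For admissible $r$ define

$$O_r=\operatorname{int}S(P_r),\qquad\kappa(r)=\sup\{\operatorname{lip}S(p):p\in P_r,\ S(p)\in O_r\},$$

with $\sup\emptyset=0$. The function $\kappa$ is nondecreasing. The *interior condition number* of $Q$ is

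$$\operatorname{cond}^\circ Q=\lim_{r\downarrow0}\kappa(r).\tag{5}$$

Without the requirement $S(p)\in O_r$ the limit would be $\operatorname{cond}Q$. Hence $\operatorname{cond}^\circ Q\le\operatorname{cond}Q$. If $f$ is Fréchet differentiable at 0, then $\nabla f$ is continuous at 0. In that case $0\in O_r$ for every admissible $r$, and the two numbers agree.

We write $\tilde Q\sim Q$ if $\tilde Q\in Z_0$ and the two solution mappings coincide near $p=0$. Such problems have the same $\operatorname{cond}$ and the same $\operatorname{cond}^\circ$. We use the convention $1/0=+\infty$.

Examples are conveniently built from the dual side. Let $0<s<\rho$, and let $\varphi$ be strictly convex on $P_s$, with Lipschitz gradient and $\nabla\varphi(0)=0$. Put

$$f(x)=\max\{\langle p,x\rangle-\varphi(p):p\in P_s\}.\tag{6}$$

This function is convex and $s$-Lipschitz. It is Gateaux differentiable because the maximizer is unique. It defines a problem in $WC\cap Z_0$, with $S(p)=\nabla\varphi(p)$ whenever $\|p\|<s$ and $\nabla\varphi(p)\in\operatorname{int}K$.

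**Example 1.** Let $X$ be separable and infinite-dimensional, and let $(z_n)$ be dense in its unit sphere. In (6) take

$$\varphi(p)=c\,\varepsilon\sum_{n\ge1}2^{-n}\sqrt{\varepsilon^2+\langle p,z_n\rangle^2},\qquad c,\varepsilon>0.$$

This function is strictly convex and $C^2$, with bounded Hessian. Its Hessian at 0 is $c\sum2^{-n}\langle\cdot,z_n\rangle z_n$. Thus $c$ can be chosen, independently of $\varepsilon$, to give $\operatorname{cond}Q$ any prescribed positive value.

The gradient takes its values in the compact set $\{\sum a_nz_n:|a_n|\le c\varepsilon2^{-n}\}$, which lies in $\operatorname{int}K$ for small $\varepsilon$. Then every $r<s$ is admissible, $O_r=\emptyset$, and $\operatorname{cond}^\circ Q=0$.

**Example 2.** Let $X=\mathbb R\times\ell_2$, $0<c\le1$, $s<\min\{1,\rho\}$ and $H=\operatorname{diag}(1/n)$. For $p=(\tau,\eta)$ write $w=1-\|\eta\|^2$ and $\tau_\pm=\max\{\pm\tau,0\}$. In (6) take

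$$\varphi(p)=\tfrac12\tau_-^2+\frac{c\,\tau_+^2}{2w}+\frac c2\langle H\eta,\eta\rangle.$$

It is strictly convex with Lipschitz gradient on $P_s$. For $\tau<0$ its Hessian has norm 1. For $\tau>0$ its Hessian is the coercive form

$$(a,b)\mapsto\frac cw\Big(a+\frac{2\tau\langle\eta,b\rangle}{w}\Big)^2+\frac{c\tau^2}{w^2}\|b\|^2+c\langle Hb,b\rangle,$$

whose norm tends to $c$ as $p\to0$.

The first coordinate of $S(p)$ has the sign of $\tau$. For $\tau\le0$ the point $S(p)$ lies in $\mathbb R\times H\ell_2$, which has empty interior. Hence $S(p)\in O_r$ forces $\tau>0$. Conversely, $\tau>0$ and $\|p\|<r$ give $S(p)\in O_r$, by the inverse function theorem. Therefore $\operatorname{cond}Q=1$ and $\operatorname{cond}^\circ Q=c$.

## 3. Upper bound

**Theorem 3.** *Assume (4). Then every $Q\in WC\cap Z_0$ satisfies*

$$d(Q)\le\frac1{\operatorname{cond}^\circ Q}.$$

**Remark 4.** If $M$ in $(*)$ is finite, then $\nabla f$ is Lipschitz, so $\operatorname{cond}^\circ Q=\operatorname{cond}Q$. In that case Theorem 3 replaces $(L+M)C^*$ by 1, in agreement with the radius theorems quoted above.

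## 4. Lower bound

The main result shows that a problem can be moved away from ill-conditioning, up to the limit set by Theorem 3, without changing its solutions for small $p$.

**Theorem 5.** *Let $X$ be separable, let $Q\in WC\cap Z_0$, and let $0<r<R$ with $R$ admissible. There is $\tilde Q\in WC\cap Z_0$, whose solution mapping equals $S(p)$ for $\|p\|<r$, such that*

$$d(\tilde Q)\ge\frac1{\kappa(R)},\qquad\operatorname{dist}(\tilde Q,IC)\ge\min\Big\{r,\frac1{\kappa(R)}\Big\}.\tag{7}$$

*If $O_R=\emptyset$, then every $Q'\in Z_0$ at finite distance from $\tilde Q$ satisfies $\operatorname{cond}Q'\le\operatorname{cond}Q$.*

Applying this to Example 1 with $r<R<s<\rho$ gives the following.

**Corollary 6.** *Let $X$ be separable and infinite-dimensional, let $k>0$ and $0<r<\rho$. There is $Q\in WC\cap Z_0$ with*

$$\operatorname{cond}Q=k,\qquad d(Q)=+\infty,\qquad\operatorname{dist}(Q,IC)\ge r.$$

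Outside the isomorphs of Hilbert space, no special choice of the solution mapping is needed.

**Theorem 7.** *Let $X$ be separable, satisfy (4), and not be isomorphic to a Hilbert space. For every $Q\in WC\cap Z_0$, all the sets $O_r$ are empty, and there is $\tilde Q\sim Q$ with $d(\tilde Q)=+\infty$.*

In particular, on such a space the gradient of every problem in $WC\cap Z_0$ is discontinuous at 0, and the right-hand side of $(*)$ is infinite.

**Remark 8.** In $\ell_2$ and in $L_p[0,1]$, $2<p<\infty$, the problem of Corollary 6 satisfies all hypotheses of [16, Theorem 11]. Its solution mapping is single-valued and Lipschitz near 0, so the selection hypothesis (14) there holds with any $C^*>k$.

Since $r$ does not depend on $k$, an upper bound $\text{const}/\operatorname{cond}Q$ fails even if no restriction of type $Z$ is placed on the ill-conditioned convex problems.

In $\ell_2$, adding $\|x\|^2/2$ to the objective moves the problem by a finite distance within $Z_0$. So $d(Q)=+\infty$ occurs for strongly convex objectives too.

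## 5. A condition number theorem for convex optimization

Together with the lower estimate of [15], the preceding results give the following statement.

**Theorem 9.** *Let $X$ be separable and satisfy (4). For every $Q\in WC\cap Z_0$,*

$$\frac1{\operatorname{cond}Q}\le d(Q)\le\sup_{\tilde Q\sim Q}d(\tilde Q)=\frac1{\operatorname{cond}^\circ Q}.$$

*The identity $d(Q)=1/\operatorname{cond}Q$ holds on all of $WC\cap Z_0$ if and only if $X$ is finite-dimensional.*

Thus every upper bound for $d$ which depends only on the solution mapping near 0 is at least $1/\operatorname{cond}^\circ Q$. By Examples 1 and 2, in $\ell_2$ the ratio of this optimal bound to $1/\operatorname{cond}Q$ takes every value in $[1,+\infty]$.

## 6. Proofs and auxiliary results

Let $Q\in WC\cap Z_0$ have objective $f$, and put

$$\varphi(p)=\max_{x\in K}\,[\langle p,x\rangle-f(x)].$$

The first lemma collects standard facts. Single-valuedness is Kenderov's argument [7]. For the link between tilt stability and quadratic growth see [4].

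**Lemma 10.** *All small $R$ are admissible. Let $R$ be admissible.*

(a) *For $x\in\operatorname{int}K$ and $p\in P_R$, we have $x=S(p)$ iff $\nabla f(x)=p$. On $P_R$ the function $\varphi$ is strictly convex, with gradient $S$.*

(b) *Let $p\in P_R$ and $x=S(p)$. If $S$ is single-valued and $k$-Lipschitz on $p+P_\delta$, with $k>0$, then*

$$f(y)\ge f(x)+\langle p,y-x\rangle+\frac{\|y-x\|^2}{2k}\qquad(y\in K,\ \|y-x\|\le k\delta).\tag{8}$$

(c) *If $S$ is single-valued and $k$-Lipschitz on $P_{R'}$ for some $R'>R$, then*

$$\langle p-q,S(p)-S(q)\rangle\ge\frac1k\|S(p)-S(q)\|^2\qquad(p,q\in P_R).\tag{9}$$

*Proof.* Let $p$ be small, $x,x'\in S(p)$ and $q\in X^*$. Since $Q\in WC$, there are $y_t\in S(p+tq)$ with $y_t\to x'$ as $t\downarrow0$. Monotonicity of $S$ gives $\langle q,y_t-x\rangle\ge0$. Hence $\langle q,x'-x\rangle\ge0$ for all $q$, and $x=x'$. By (3), $S(p)\subset\operatorname{int}K$ for small $p$.

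(a) The equivalence follows from (1). The mapping $S$ is a continuous selection of $\partial\varphi$, so it is the gradient. If $\varphi$ is affine on $[p,q]\subset P_R$, the solution $x$ for the midpoint also solves (1) for $p$ and for $q$. Then $p=\nabla f(x)=q$.

(b) For $\|q\|\le\delta$ we have $\varphi(p+q)\le\varphi(p)+\langle q,x\rangle+k\|q\|^2/2$. Insert this in $f(y)\ge\langle p+q,y\rangle-\varphi(p+q)$. Then choose $q$ with $\|q\|=\|y-x\|/k$ and $\langle q,y-x\rangle=\|y-x\|^2/k$.

(c) For $\|p-q\|\le R'-R$, add two instances of (8). In general, divide $[q,p]$ into $N$ equal parts of at most that length, and let $\Delta_i$ be the increments of $S$. The left side of (9) is at least

$$\frac Nk\sum\|\Delta_i\|^2\ge\frac1k\Big\|\sum\Delta_i\Big\|^2.\qquad\square$$

For $a\ne b$ put

$$m(a,b)=\frac{\langle\nabla f(b)-\nabla f(a),b-a\rangle}{\|b-a\|^2},\qquad\mu(r)=\inf\{m(a,b):[a,b]\subset O_r\},$$

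with $\inf\emptyset=+\infty$.

**Lemma 11.** *For admissible $r$ we have $\mu(r)=1/\kappa(r)>0$.*

*Proof.* We may assume $O_r\neq\emptyset$. Note that $\kappa(r)<\infty$, and let $k>\kappa(r)$. Then (8) holds near every $x\in O_r$.

Parametrize a segment in $O_r$ by arclength as $x(t)$. The differentiable function $f(x(t))-t^2/(2k)$ lies above each of its tangents near the point of contact. Such a function is convex. Otherwise its difference from some chord would have a positive maximum, and the local tangent inequality would fail at the leftmost maximum point. Hence $\mu(r)\ge1/k$.

Conversely, let $S(p)\in O_r$. For $p',p''$ near $p$, the segment $[S(p'),S(p'')]$ lies in $O_r$. Therefore $\mu(r)\|S(p')-S(p'')\|\le\|p'-p''\|$, and $\kappa(r)\le1/\mu(r)$. $\square$

**Proof of Theorem 3.** We sum perturbations with disjoint supports, a device used in [5, 6], and choose them so that convexity is preserved. Assume $\bar\mu=1/\operatorname{cond}^\circ Q<\infty$, and fix $\varepsilon>0$. By (8) there is $k>0$ with $f(x)\ge f(0)+\|x\|^2/(2k)$ near 0. Fix a compactly supported $\zeta\in C^2(\mathbb R)$ with $|\zeta''|\le1$ and $\zeta''=1$ on $[-1,1]$.

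We construct disjoint closed balls $B_n\not\ni0$ and functions $g_n$ inductively. Take an admissible $r_n\le1/n$ such that $S(P_{r_n})$ misses the preceding balls. By Lemma 11, $\mu_n=\mu(r_n)\in(0,\bar\mu]$.

Choose $[a,b]\subset O_{r_n}$ with $m(a,b)<\mu_n+1/n$. When a segment is subdivided, $m$ is a weighted mean of its values on the parts. Also, $f$ is $C^1$ along the segment. So we may assume $0\notin[a,b]$. Repeated bisection then gives segments shrinking to a point $c\ne0$, all with $m<\mu_n+1/n$. Let $B_n\subset O_{r_n}\setminus\{0\}$ be a closed ball centered at $c$.

By (4), a suitable smooth function of $\|x-c\|^{\alpha+1}$ gives $\beta:X\to[0,1]$ with Lipschitz gradient, equal to 1 near $c$ and supported in $\operatorname{int}B_n$. Take $j\in X^*$ with $\|j\|=1$ and $\langle j,b-a\rangle=\|b-a\|$. Take also a positive $\lambda\in(\mu_n-1/n,\mu_n)$, and put

$$g_n(x)=-\lambda\,\beta(x)\,\delta^2\zeta\big(\langle j,x-c\rangle/\delta\big).$$

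As $\delta\downarrow0$, the product rule gives $\operatorname{Lip}\nabla g_n\le\lambda+O(\delta)$, $\sup\|\nabla g_n\|=O(\delta)$ and $\sup|g_n|=O(\delta^2)$. Fix $\delta$ so small that

$$\operatorname{Lip}\nabla g_n\le\mu_n,\qquad\|\nabla g_n\|\le\min\{\varepsilon,1/n\},\qquad|g_n(x)|\le\frac{\|x\|^2}{4k}.\tag{10}$$

For a sufficiently short segment $[a_n,b_n]\subset\operatorname{int}B_n$ from the bisection,

$$\langle\nabla(f+g_n)(b_n)-\nabla(f+g_n)(a_n),b_n-a_n\rangle\le\frac2n\|b_n-a_n\|^2.\tag{11}$$

Let $g=\sum g_n$. The gradients of the partial sums are locally, hence globally, $\bar\mu$-Lipschitz, and they converge uniformly. Thus $\operatorname{Lip}\nabla g\le\bar\mu$, $\|\nabla g\|\le\varepsilon$ and $\nabla g(0)=0$.

By (10), $f+g_n$ is convex on $B_n$. Hence $f$ plus any partial sum is locally convex on $K$, and so convex. Therefore $f+g\in T$, and the corresponding problem $Q'$ satisfies $\operatorname{dist}(Q,Q')\le\bar\mu+\varepsilon$.

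Near 0 we have $(f+g)(x)\ge f(0)+\|x\|^2/(4k)$. By convexity, the solutions of $Q'$ tend to 0 with $p$. The other conditions in (3) are preserved, so $Q'\in Z_0$.

Suppose $Q'\in WC$, and let $R$ be admissible for $Q'$. On $B_n$ we have $\|\nabla(f+g)\|\le2/n$. So for large $n$, $\operatorname{int}B_n$ lies in the set $O_R$ of $Q'$. By (11), the number $\mu(R)$ of $Q'$ is zero, contrary to Lemma 11. Thus $Q'\in IC$, and we let $\varepsilon\downarrow0$. $\square$

For Theorem 5, fix $r<R$ as in its statement and put $C=S(P_r)$. We keep $f$ on $C$ and replace it elsewhere by a convex function whose curvature is concentrated on null sets. The construction adapts, to functions prescribed on $C$, the Baire category theorems of Klee [8] on smoothness and of Zamfirescu [12] on curvature.

**Lemma 12.** *There is a convex, $R$-Lipschitz, Gateaux differentiable function $F:X\to\mathbb R$ with the following properties.*

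(a) *$\nabla F=\nabla f$ on $C$. The problem $\tilde Q$ defined by $F$ belongs to $WC\cap Z_0$, and its solution mapping is $S(p)$ for $\|p\|<r$.*

(b) *If $g$ has a Lipschitz gradient on $\operatorname{int}K$ and $F+g$ is convex there, then $g$ is convex on every segment contained in $\operatorname{int}K\setminus C$.*

*Proof.* For $s=r,R$ put

$$f_s(x)=\max\{\langle p,x\rangle-\varphi(p):p\in P_s\}.$$

Then $f_r\le f_R$. Equality holds at $x$ iff the maximizer for $f_R$ lies in $P_r$, that is, iff $x=\nabla\varphi(p)$ for some $p\in P_r$. Thus $C=\{f_r=f_R\}$, and $C$ is closed.

Let $\mathcal F$ be the set of convex $F:X\to\mathbb R$ such that

$$F-f_R\text{ is bounded},\qquad F\ge f_r\text{ on }X,\qquad F=f_r\text{ on }C.$$

This set is convex, contains $f_R$, and is complete in the uniform metric. Every $F\in\mathcal F$ is continuous. Its conjugate $F^*$ is bounded on $P_R$ and infinite elsewhere, so $F$ is $R$-Lipschitz. Conjugation does not increase uniform distances.

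For $p\in P_r$, the affine function $\langle p,\cdot\rangle-\varphi(p)$ supports $F$ at $S(p)$. Hence $F^*=\varphi$ on $P_r$. For $\|p\|<r$, the unique minimizer of $F-p$ is therefore $\nabla\varphi(p)=S(p)$. Since $R<\rho$, (a) holds for every Gateaux differentiable $F\in\mathcal F$.

Let $D$ be a countable dense subset of $X$.

*Differentiability.* For $z\in D$ and $n\in\mathbb N$, let $U(z,n)$ consist of those $F\in\mathcal F$ for which

$$F^*(p)+F^*(q)-2F^*\Big(\frac{p+q}2\Big)\tag{12}$$

has a positive lower bound over all $p,q\in P_R$ with

$$\|(p+q)/2\|\ge r+1/n,\qquad|\langle p-q,z\rangle|\ge1/n.$$

This set is open. To see that it is dense, choose $\eta>0$ with $\eta r^2\|z\|^2\le1/n$, and put

$$\chi(p)=\big(\|p\|+\eta\langle p,z\rangle^2-r-1/n\big)_+.$$

The function $\chi$ is convex and continuous, and it vanishes on $P_r$. For $p,q$ as above, the expression (12) formed with $\chi$ is at least $\eta/(2n^2)$. Given $F\in\mathcal F$, the function $F_\varepsilon=(F^*+\varepsilon\chi)^*$ satisfies $f_r\le F_\varepsilon\le F$ and tends uniformly to $F$ as $\varepsilon\downarrow0$. Its conjugate is $F^*+\varepsilon\chi$, so $F_\varepsilon\in U(z,n)$.

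Let $F$ belong to all $U(z,n)$. Then $F^*$ is affine on no nontrivial segment of $P_R$. Indeed, such a segment cannot lie in $P_r$, by Lemma 10(a). It would therefore contain a nontrivial segment with midpoint outside $P_r$, which some $U(z,n)$ excludes. Since $F^*$ is affine on each convex set $\partial F(x)$, these sets are singletons. Thus $F$ is Gateaux differentiable.

*Vanishing curvature.* Let $a\ne b$ be points of $D$ with $[a,b]\cap C=\emptyset$, and write $v(t)=F(a+t(b-a))$. Let $V(a,b,n)$ consist of those $F\in\mathcal F$ for which there are finitely many disjoint intervals $[s_i,t_i]\subset(0,1)$ with

$$\sum(t_i-s_i)>1-\frac1n,\qquad\sum\big(v'_+(t_i)-v'_-(s_i)\big)<\frac1n.\tag{13}$$

This set is open, because $v'_+(t)$ is an infimum and $v'_-(t)$ a supremum of difference quotients.

To prove density, take $F\in\mathcal F$ and $0<\varepsilon<1$. The function $G=(1-\varepsilon)F+\varepsilon f_R\in\mathcal F$ exceeds $f_r$ off $C$. By compactness of $[a,b]$, there are $\gamma\in(0,\varepsilon)$ and continuous affine minorants $\ell_1,\dots,\ell_N$ of $G$ such that

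$$\max_i\ell_i>G-\gamma>f_r\quad\text{on }[a,b].$$

The function $\max\{f_r,G-\gamma,\ell_1,\dots,\ell_N\}$ lies between $G-\gamma$ and $G$, and belongs to $\mathcal F$. It is piecewise affine on $[a,b]$, so it belongs to $V(a,b,n)$. It tends uniformly to $F$ as $\varepsilon\downarrow0$.

*Conclusion.* By Baire's theorem, some $F$ lies in all the sets $U(z,n)$ and $V(a,b,n)$. It satisfies (a). For each segment as above and each $\sigma>0$, (13) shows that $\{t\in[0,1]:v''(t)>\sigma\}$ has measure at most $1/n+1/(n\sigma)$ for every $n$. Hence $v''=0$ almost everywhere on $[0,1]$.

Let $g$ be as in (b), and suppose that the segment also lies in $\operatorname{int}K$. The restriction $u$ of $g$ has a Lipschitz derivative, and $u''=(u+v)''\ge0$ almost everywhere. So $u$ is convex. Every segment in the open set $\operatorname{int}K\setminus C$ is a limit of such segments, and (b) follows. $\square$

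The next lemma carries this information into $C$. Its third case moves a short segment off $C$ by a displacement much smaller than its length. The idea is related to the regularity of convex functions used by Lindenstrauss and Preiss [10].

**Lemma 13.** *Let $F$ be as in Lemma 12. Let $g$ have a $\lambda$-Lipschitz gradient on $\operatorname{int}K$, with $F+g$ convex there. Put $\theta=\lambda\kappa(R)$. Then $\theta F+g$ is convex on $\operatorname{int}K$.*

*Proof.* Consider a segment $x(t)=a+te$ in $\operatorname{int}K$, with $\|e\|=1$. Let $u,v,w$ be the restrictions of $g,F,f$ to it. Since $u'$ is Lipschitz and $v'$ is nondecreasing, it suffices to prove

$$\theta v''(t)+u''(t)\ge0\quad\text{for almost every }t.\tag{14}$$

Discarding a null set, we may assume that the three second derivatives exist at $t$, and that $t$ is not an isolated point of $E=\{t:x(t)\in C\}$. Write $x=x(t)$.

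*Case 1: $x\notin C$.* Lemma 12(b) gives $u''(t)\ge0$.

*Case 2: $x\in C\cap O_R$.* We have $v'=w'$ on $E$. Hence, by Lemma 11,

$$v''(t)=w''(t)\ge\mu(R)=1/\kappa(R).$$

Since $u''(t)\ge-\lambda$, (14) follows.

*Case 3: $x\in C\setminus O_R$.* By Lemma 10(a), there are $y_n\to x$ and unit vectors $\xi_n$ with $\langle\nabla f(y_n),\xi_n\rangle>R$. The gradients $\nabla f(y_n)$ are bounded. For fixed small $s>0$,

$$f(x+s\xi_n)\ge f(y_n)+\langle\nabla f(y_n),x-y_n\rangle+sR,$$

and the right side tends to $f(x)+sR$. Fix $R_1\in(r,R)$. Then for every small $s$ there is a unit vector $\xi$ with

$$f(x+s\xi)\ge f(x)+sR_1.\tag{15}$$

Fix $\varepsilon>0$. For small $\ell>0$ take $s=\varepsilon\ell$ and $\xi$ as in (15), and put

$$z_\tau=x+2s\xi+\tau e\in\operatorname{int}K,\qquad|\tau|\le\ell.$$

The point $x+s\xi$ is the midpoint of $z_\tau$ and $x-\tau e$. Convexity and (15) give

$$\begin{aligned}2s\langle\nabla f(z_\tau),\xi\rangle&\ge f(z_\tau)-f(x+\tau e)\\&\ge2f(x+s\xi)-f(x-\tau e)-f(x+\tau e)\\&\ge2sR_1-\big[f(x+\ell e)+f(x-\ell e)-2f(x)\big].\end{aligned}$$

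The bracket is $o(\ell)$, by Gateaux differentiability. So for small $\ell$ we have $\|\nabla f(z_\tau)\|>r$ for all $|\tau|\le\ell$. The segment $[z_{-\ell},z_\ell]$ therefore misses $C$, and Lemma 12(b) gives

$$\langle\nabla g(z_\ell)-\nabla g(z_{-\ell}),e\rangle\ge0.$$

Translating both endpoints back by $2s\xi$, we obtain $u'(t+\ell)-u'(t-\ell)\ge-4\lambda\varepsilon\ell$. Hence $u''(t)\ge-2\lambda\varepsilon$. As $\varepsilon$ is arbitrary, $u''(t)\ge0$, and (14) follows. $\square$

**Proof of Theorem 5.** Take $F$ and $\tilde Q$ from Lemma 12. Let $Q'$ be a convex problem with objective $F+g$ and solution mapping $S'$, such that $\operatorname{dist}(\tilde Q,Q')<1/\kappa(R)$. Then $\theta=\kappa(R)\operatorname{Lip}(\nabla g|_K)<1$. Assume also that

$$Q'\in Z_0\qquad\text{or}\qquad\operatorname{dist}(\tilde Q,Q')<r.$$

To prove (7) we must show that $Q'\in WC$.

For $x\in S'(p)$ put $q=p-\nabla g(x)$. In the first case $\nabla g(0)=0$, and (3) shows that $q\to0$ as $p\to0$, uniformly in $x\in S'(p)$. In the second case $\sup_K\|\nabla g\|<r$. In both cases $\|q\|<r$ for small $p$. By (1), $x$ solves $\tilde Q$ with right-hand side $q$. Hence $x=S(q)\in\operatorname{int}K$ and $\nabla F(x)=q$.

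Let $(p',x',q')$ be a second such triple. By Lemma 13, $\theta\nabla F+\nabla g$ is monotone on $\operatorname{int}K$. Together with (9) this gives

$$\langle p-p',x-x'\rangle\ge(1-\theta)\langle q-q',x-x'\rangle\ge\frac{1-\theta}k\|x-x'\|^2.$$

Thus $S'$ is single-valued and Lipschitz near 0, with constant $k/(1-\theta)$. This proves (7).

If $O_R=\emptyset$, then $\kappa(R)=0$, and the argument applies with $\theta=0$ to every $Q'\in Z_0$ at finite distance. Since then $q,q'\to0$, we may use (9) on an arbitrarily small ball, with any $k>\operatorname{cond}Q$. Hence $\operatorname{cond}Q'\le\operatorname{cond}Q$. $\square$

**Proof of Theorem 7.** We use two classical facts. A space with modulus of smoothness (respectively convexity) of power type 2 has type 2 (respectively cotype 2) [11, Theorem 1.e.16]. A space of type 2 and cotype 2 is isomorphic to a Hilbert space [9]. See [1] for a related characterization of Hilbert spaces by strongly convex functions.

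For $\|x\|=1$ and $\|y\|\le1$, (4) gives

$$\|x+y\|^{\alpha+1}+\|x-y\|^{\alpha+1}-2\le\text{const}\,\|y\|^2.$$

Since $t^{\alpha+1}\ge1+(\alpha+1)(t-1)$ for $t\ge0$, the modulus of smoothness has power type 2.

Suppose that some $O_r$ is nonempty. By Lemma 11, $f$ is Lipschitz and strongly convex, with some constant $\mu>0$, on a closed ball of center $x$ and radius $2\delta$. Put

$$b(y)=f(x+y)+f(x-y)-2f(x),\qquad W=\{y:\|y\|\le2\delta,\ b(y)\le\mu\delta^2\}.$$

The set $W$ is a closed symmetric convex neighborhood of 0. It lies in the ball of radius $\delta$, because $b(y)\ge\mu\|y\|^2$. For $y,z\in W$,

$$b\Big(\frac{y+z}2\Big)\le\mu\delta^2-\frac\mu4\|y-z\|^2.$$

As $b$ is Lipschitz, $W$ contains the ball of radius $c\|y-z\|^2$ about $(y+z)/2$, for a fixed $c>0$. So $W$ is the unit ball of an equivalent norm with modulus of convexity of power type 2. Then $X$ is isomorphic to a Hilbert space, contrary to the assumption.

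Hence all $O_r$ are empty, and Theorem 5 gives $\tilde Q\sim Q$ with $d(\tilde Q)=+\infty$. $\square$

**Proof of Theorem 9.** The first inequality is the lower estimate of [15]. For completeness we verify it for $Z_0$. Let $Q'\in Z_0$ have objective $f+g$, and suppose $\lambda=\operatorname{Lip}(\nabla g|_K)<1/\operatorname{cond}Q$. Choose $k>\operatorname{cond}Q$ with $k\lambda<1$. By (1) and (3), solutions $x,x'$ of $Q'$ for small $p,p'$ satisfy $x=S(p-\nabla g(x))$ and $x'=S(p'-\nabla g(x'))$. Hence

$$\|x-x'\|\le k\|p-p'\|+k\lambda\|x-x'\|,$$

and $Q'\in WC$.

By Theorem 3, $d(\tilde Q)\le1/\operatorname{cond}^\circ Q$ for every $\tilde Q\sim Q$. Theorem 5 with $R\downarrow0$ shows that the supremum equals this bound.

In finite dimensions every $f\in T$ is Fréchet differentiable at 0, so $\operatorname{cond}^\circ Q=\operatorname{cond}Q$. In infinite dimensions the identity $d(Q)=1/\operatorname{cond}Q$ fails by Corollary 6. $\square$
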